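# Zeros of Lipschitz monotone non-self operators and the geometry of the domain

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regularization methods find a common zero of infinitely many inverse strongly monotone non-self operators on any closed convex subset $K$ of a Hilbert space. We study operators that are only monotone and Lipschitz continuous, with known constants, and deterministic methods that evaluate them on $K$. For bounded $K$ in a separable space, a strongly convergent method with an operator-independent residual bound exists if and only if, for every $r>0$, the $r$-separated subsets of sufficiently thin slices of $K$ have bounded cardinality. If $K$ has an exposed face that is not boundedly compact, no method converges weakly for all operators with a unique zero. For one operator on a semialgebraic convex body whose largest proper face has dimension $k\ge1$, the optimal number of evaluations for residual $\varepsilon$ has order $\varepsilon^{-(k-1)/2}$, up to one logarithmic factor. For one operator on a bounded uniformly convex set of power type $q>2$, $O(\varepsilon^{1-q})$ evaluations suffice, and an infinite-dimensional example attains this order.

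*Keywords.* Browder–Tikhonov regularization; non-self operator; pseudo-contraction; oracle complexity.

## 1. Introduction and preliminaries

Throughout, $H$ is a real Hilbert space with closed unit ball $B$, and $U(p,r)$ is the open ball with centre $p$ and radius $r$. The set $K\subset H$ is nonempty, closed and convex, and $P_K$ is the metric projection. A non-self operator $A:K\to H$ is defined on $K$ only. It is monotone if $\langle Ax-Ay,x-y\rangle\ge0$ on $K$. It is inverse strongly monotone if this product is at least $\lambda\|Ax-Ay\|^2$ for some $\lambda>0$. We write
$$VI(K,A)=\{u\in K:\langle Au,w-u\rangle\ge0\ \ \forall w\in K\}.$$
Given operators $A_0,A_1,\dots$ on $K$, we seek a point of the set
$$\Gamma=VI(K,A_0)\cap\bigcap_{i\ge1}A_i^{-1}(0),\tag{1}$$
which is assumed to be nonempty.

Building on Korpelevich [12] and on Antipin and Vasiliev [1], Buong [4] proposed the method
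$$\begin{aligned}y^k&=P_K\big(x^k-\beta_k(A^kx^k+\alpha_k(x^k-x^+))\big),\\ x^{k+1}&=P_K\big(x^k-\beta_k(A^ky^k+\alpha_k(y^k-x^+))\big),\end{aligned}\tag{2}$$
where $x^+$ is a guess point and $A^k$ is a positive combination of $A_0,\dots,A_k$. For suitable parameters he proved strong convergence when $A_0$ is monotone and Lipschitz continuous and the other operators are inverse strongly monotone with a common constant. The last assumption guarantees that
$$A^{-1}(0)=VI(K,A)\quad\text{whenever }A^{-1}(0)\ne\emptyset.\tag{3}$$

Can inverse strong monotonicity be replaced by monotonicity and Lipschitz continuity? In neighbouring problems it can. Examples are common solutions of variational inequalities [5], and equations with convex constraints whose operator is monotone on the whole space [19]. Fixed points of pseudo-contractions can be approximated for self-maps [20] and under an inwardness condition [14].

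The known complexity bounds for such problems do not depend on the shape of $K$. A Lipschitz monotone variational inequality is solved to accuracy $\varepsilon$ with about $1/\varepsilon$ evaluations [6], and with $O(\log(1/\varepsilon))$ evaluations in fixed dimension [15]. For a nonexpansive non-self map with a fixed point, $O(\varepsilon^{-2})$ evaluations give residual $\varepsilon$; see [13]. We show that for problem (1) the answer depends on the shape of $K$, even when $K$ has interior points.

Let $\mathcal A(K)$ be the class of monotone $1$-Lipschitz operators from $K$ to $H$. Operators with known Lipschitz constants are brought into this class by scaling. A *method* is a deterministic rule that knows $K$, successively chooses pairs $(i,x)$ with $x\in K$, receives $A_ix$, and outputs points of $K$. Only evaluations of the operators are counted. Put
$$d_A(x)=\|x-P_K(x-Ax/4)\|,\qquad \mathcal R_k(x)=\max\{d_{A_0}(x),\|A_1x\|,\dots,\|A_kx\|\}.$$
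For bounded $K$, let $N_K(\varepsilon)\le\infty$ be the least number of evaluations with which some method returns a point satisfying $\|Ax\|\le\varepsilon$, for every $A\in\mathcal A(K)$ that has a zero.

For a unit vector $e$, the *slice* of depth $\delta$ is
$$K(e,\delta)=\{x\in K:\langle e,x\rangle\le\inf_{w\in K}\langle e,w\rangle+\delta\}.$$
By a *face* we mean a nonempty set $K(e,0)$. A set is $r$-separated if its distinct points are at distance at least $r$. The decisive condition is a relative of near uniform convexity [9].

**(S)** *For every $r>0$ there are $\delta>0$ and $n\in\mathbb N$ such that no slice of depth $\delta$ contains an $r$-separated set of $n$ points.*

Compact convex sets, bounded uniformly convex sets, and finite Minkowski sums of such sets satisfy (S).

We need four known facts.

**Lemma 1.1** ([11, Chapter III]). *Let $A\in\mathcal A(K)$. A point $u\in K$ belongs to $VI(K,A)$ if and only if $\langle Aw,w-u\rangle\ge0$ for all $w\in K$. For $\alpha>0$ and $z\in H$, there is a unique $u=u_\alpha(z)\in K$ with*
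$$\langle Au+\alpha(u-z),w-u\rangle\ge0\quad\forall w\in K.\tag{4}$$

If $Ap=0$, then (4) with $w=p$ and monotonicity give
$$\langle z-u_\alpha(z),u_\alpha(z)-p\rangle\ge0.\tag{5}$$

**Lemma 1.2** (extragradient inequality; see [12, 18]). *Let $F:K\to H$ be $2$-Lipschitz and satisfy $\langle Fx-Fy,x-y\rangle\ge\alpha\|x-y\|^2$, where $0\le\alpha\le1$. Let $u\in VI(K,F)$, $x\in K$, $y=P_K(x-Fx/4)$ and $x'=P_K(x-Fy/4)$. Then*
$$\|x'-u\|^2\le\|x-u\|^2-\tfrac34\|x-y\|^2-\tfrac\alpha2\|y-u\|^2\le(1-\tfrac\alpha4)\|x-u\|^2.$$

**Lemma 1.3** ([8]). *A hyperplane through the centroid of a convex body in $\mathbb R^d$ leaves at most $2/3$ of its volume on either side.*

**Lemma 1.4** ([2, Section 2.6]). *A semialgebraic function $\omega(\delta)$ that tends to $0$ as $\delta\downarrow0$ is $O(\delta^\kappa)$ for some $\kappa>0$.*

Section 2 contains the characterization by (S), the impossibility theorem, and the two complexity theorems. Section 3 treats non-self pseudo-contractions and gives explicit examples.

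## 2. Main results

Replacing $A$ by $x\mapsto R^{-1}A(c+Rx)$ preserves the class of operators and divides all residuals by $R$. We may therefore translate and dilate $K$.

Call $u\in K$ an *$\eta$-solution* for $A$ if $\langle Au,w-u\rangle\ge-\eta$ for all $w\in K$. The first lemma takes the place of (3).

**Lemma 2.1.** *Let $A\in\mathcal A(K)$.*

*(i) If $K\subset B$ and $x\in K$, then $P_K(x-Ax/4)$ is a $10d_A(x)$-solution.*

*(ii) If $u$ is an $\eta$-solution and $Au\ne0$, then all $\eta$-solutions, and in particular all zeros, lie in $K(Au/\|Au\|,\,2\eta/\|Au\|)$.*

*(iii) Let $\varrho B\subset K\subset B$ and $0<\eta\le1$. If $\bar u=\sum_j\lambda_ju_j$ is a convex combination of $\eta$-solutions, then*
$$\varrho\sum_j\lambda_j\|Au_j\|\le\|A\bar u\|+2\sqrt\eta.$$

*Proof.* (i) Put $y=P_K(x-Ax/4)$. For $w\in K$ we have $\langle Ax,w-y\rangle\ge4\langle x-y,w-y\rangle\ge-8d_A(x)$. Replacing $Ax$ by $Ay$ costs at most $2d_A(x)$.

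(ii) For an $\eta$-solution $u'$ and $w\in K$,
$$\langle Au,u'-w\rangle\le\langle Au',u'-u\rangle+\langle Au,u-w\rangle\le2\eta.$$

(iii) Put $t=\sqrt\eta$ and $y=(1-t)\bar u$. Since $y+t\varrho B\subset K$,
$$\langle Ay,y-u_j\rangle\ge\langle Au_j,y-u_j\rangle\ge t\varrho\|Au_j\|-\eta.$$
The weighted sum of the left sides is $-t\langle Ay,\bar u\rangle\le t(\|A\bar u\|+t)$. Divide by $t$. □

All lower bounds use one construction. Let $\Phi$ be the class of differentiable functions $\varphi:H\to[0,1]$ whose gradient is $1$-Lipschitz and bounded by $1/2$. Fix a unit vector $e$. For $\varphi\in\Phi$ put
$$h(x)=\langle e,x\rangle,\qquad g(x)=\tfrac12(\|x\|^2-1)-\varphi(x),\qquad \zeta(x)=\min\{1,(3-\|x\|)^+\},$$
$$Vx=h(x)\nabla g(x)-g(x)e,\qquad M_\varphi x=\zeta(x)Vx+56(x-P_Bx).\tag{6}$$
The field $V$ is modelled on Rockafellar's monotone operator of a Lagrangian [17], with $h$ as the multiplier. The value $M_\varphi x$ depends on $\varphi$ only through $\varphi(x)$ and $\nabla\varphi(x)$.

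**Lemma 2.2.** *Let $\varphi\in\Phi$ and $L=84$.*

*(i) $M_\varphi$ is $L$-Lipschitz, and $M_\varphi+2\delta I$ is monotone on $\{h\ge-\delta\}$ for every $\delta\ge0$.*

*(ii) If $h(x)\ge0$, then $\|M_\varphi x\|\ge\varphi(x)/8$. In this half-space, $M_\varphi x=0$ if and only if $h(x)=0$, $\|x\|=1$ and $\varphi(x)=0$.*

*(iii) If $h(x)\ge0$, $\|x\|\le1$ and $\varphi(x)=0$, then $\|M_\varphi x\|\le h(x)+1-\|x\|$.*

*Proof.* (i) The function $g$ is convex and has a $2$-Lipschitz gradient. On $3B$ we have $\|\nabla g\|\le7/2$ and $|g|\le4$. There $V$ is bounded by $15$ and is $13$-Lipschitz. Hence $\zeta V$ is $28$-Lipschitz on $H$, and $M_\varphi$ is $84$-Lipschitz.

Write $D(y,x)=g(y)-g(x)-\langle\nabla g(x),y-x\rangle\in[0,\|x-y\|^2]$. Expansion gives
$$\langle Vx-Vy,x-y\rangle=h(x)D(y,x)+h(y)D(x,y).\tag{7}$$
This proves the monotonicity assertion inside $2B$. If $\|x\|,\|y\|\ge2$, then $\|P_Bx-P_By\|\le\|x-y\|/2$. The last term of (6) then contributes at least $28\|x-y\|^2$, which compensates for $\zeta V$. Every segment splits into at most three pieces of these two kinds, and monotonicity adds along a segment.

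(ii) Put $a=\|M_\varphi x\|$. We have
$$\langle Vx,x\rangle=h(x)\big(\tfrac12(1+\|x\|^2)+\varphi(x)-\langle\nabla\varphi(x),x\rangle\big)\ge\tfrac12h(x)\|x\|,$$
and therefore
$$a\ge\tfrac12\zeta(x)h(x)+56(\|x\|-1)^+.$$
If $a>1$, the asserted inequality is clear. If $a\le1$, then $\|x\|\le1+a/56$, $\zeta(x)=1$ and $h(x)\le2a$. By (6), $|g(x)|\le a+\frac52h(x)+a\le7a$. Thus $\varphi(x)=\frac12(\|x\|^2-1)-g(x)\le8a$.

If $a=0$, these estimates give $h(x)=g(x)=\varphi(x)=0$, and so $\|x\|=1$. The converse follows from (6).

(iii) The point $x$ minimizes $\varphi$. Hence $\nabla\varphi(x)=0$ and $M_\varphi x=h(x)x+\frac12(1-\|x\|^2)e$. □

Fix a radial function $\psi:H\to[0,1]$ with Lipschitz gradient that equals $1$ on $\frac12B$ and vanishes outside $U(0,1)$. Fix $b\in(0,1)$ such that $b\nabla\psi$ is $1$-Lipschitz and bounded by $1/2$. For $0<r\le1$, the function
$$\varphi_{p,r}(x)=br^2\big(1-\psi((x-p)/r)\big)$$
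belongs to $\Phi$ and vanishes at $p$. Write $M_{p,r}$ for its operator, and $\overline M_r$ for the operator of the constant function $br^2$. Then
$$M_{p,r}=\overline M_r\ \text{ outside }U(p,r),\qquad \|\overline M_rx\|\ge br^2/8\ \text{ if }h(x)\ge0.\tag{8}$$
We combine these operators with the resisting-oracle technique of Nemirovsky and Yudin [16].

**Theorem 2.3.** *Let $K$ be a bounded closed convex subset of a separable Hilbert space. The following are equivalent.*

*(i) $K$ satisfies (S).*

*(ii) $N_K(\varepsilon)<\infty$ for every $\varepsilon>0$.*

*(iii) There are a method and integers $n_1,n_2,\dots$, depending only on $K$, with the following property. For every family $\{A_i\}_{i\ge0}\subset\mathcal A(K)$ with $\Gamma\ne\emptyset$, the method computes $x^k$ from at most $n_k$ evaluations of $A_0,\dots,A_k$, one has $\mathcal R_k(x^k)\le2^{-k}$, and $\{x^k\}$ converges strongly to a point of $\Gamma$.*

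*Proof.* We may assume $K\subset B$, since this only rescales the tolerances below. Taking $A_0=0$ and $A_i=A$ for $i\ge1$ shows that (iii) implies (ii).

*(i) implies (iii). Step 1: a finite search.* Let $F_0,\dots,F_m\in\mathcal A(K)$ and $\varepsilon>0$. We look for a point with
$$d_{F_0}(x)\le\varepsilon,\qquad\|F_ix\|\le\varepsilon\quad(1\le i\le m).\tag{9}$$
Take $\delta,n$ from (S) for $r=\varepsilon/3$, and put $t=\min\{\varepsilon/2,\varepsilon\delta/40\}$. Start anywhere in $K$. While $d_{F_i}(x)>t$ for some $i\ge0$, make the step of Lemma 1.2 with $F_i$. Report failure if this takes more than $6/t^2$ steps.

If the resulting point satisfies (9), return it. Otherwise $\|F_ix\|>\varepsilon$ for some $i\ge1$. Put $y=P_K(x-F_ix/4)$, so that $\|F_iy\|>\varepsilon/2$. Test (9) at the points of a maximal $(\varepsilon/3)$-separated subset of $K(F_iy/\|F_iy\|,\delta)$. There are fewer than $n$ of them. Return one that passes, or report failure.

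The cost is bounded in terms of $K,m,\varepsilon$. Suppose that some $p\in VI(K,F_0)$ is a zero of $F_1,\dots,F_m$. Each extragradient step reduces $\|x-p\|^2\le4$ by at least $3t^2/4$, so the loop ends in time. If the slice is used, it contains $p$ by Lemma 2.1(i),(ii). The functions in (9) are $3$-Lipschitz and vanish at $p$. Hence the search succeeds.

*Step 2: weak limits.* Let $F\in\mathcal A(K)$ and $x_k\rightharpoonup x$ in $K$. If $d_F(x_k)\to0$, then $x\in VI(K,F)$ by Lemma 2.1(i), monotonicity and Lemma 1.1.

If even $Fx_k\to0$, then $Fx=0$. Suppose otherwise, and put $e=Fx/\|Fx\|$. Then $x\in K(e,0)$, so $x_k$ eventually lies in each slice $K(e,\delta)$ with $\delta>0$. By (S), the sequence has no infinite separated subset. It therefore converges strongly, which gives $Fx=0$, a contradiction.

*Step 3: selection.* We use a least-index rule of the kind familiar from selection theorems [10]. Let $\{y_n\}$ be dense in $K$ and put $C_{j,n}=y_n+2^{-j}B$. Call a string $\nu=(\nu_1,\dots,\nu_j)$ *good* if $\Gamma\cap\bigcap_{l\le j}C_{l,\nu_l}\ne\emptyset$. The empty string is good, and every good string has a good extension.

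The $k$-th test of $\nu$ is the search of Step 1 with $\varepsilon=2^{-k}$, applied to $A_0,\dots,A_k$ and the operators $I-P_{C_{l,\nu_l}}$, $l\le j$. A good string passes every test. A string that passes infinitely many tests is good, by Step 2 applied to a weakly convergent subsequence of the returned points.

At stage $k$, start with the empty string. Repeatedly append the least $n\le k$ for which the extended string passes the $k$-th test. Stop at length $k$, or when there is no such $n$. Let $x^k$ be the point returned for the final string. This takes at most $k^2+1$ searches, and $\mathcal R_k(x^k)\le2^{-k}$.

By induction on $j$, the first $j$ entries eventually form the lexicographically least good string $\nu$ of length $j$. From then on $\|x^k-y_{\nu_j}\|\le2^{-j}+2^{-k}$. So $\{x^k\}$ is a Cauchy sequence, and its limit lies in $\Gamma$ by continuity.

*(ii) implies (i).* Suppose that (S) fails for some $r_0\in(0,2]$. Put $r=r_0/4$ and $\varepsilon=br^3/(24L)$. We defeat an arbitrary method with $N$ evaluations. Set
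$$n=2^{N+2}-1,\qquad\tau=r_0/n^3,\qquad\kappa=2^{-N-2}\beta,\qquad\mu=\kappa\tau^2/4,$$
where $\beta>0$ is so small that
$$\beta+3\mu\le\varepsilon,\qquad2\beta/\tau+\mu(1+4/\tau)\le1/2.\tag{10}$$

*Step 4: hidden approximate zeros.* There are slices $K(e,\mu)$ containing arbitrarily large $r_0$-separated sets. Let $c\in K(e,0)$. At most one point of such a set is closer than $r_0/2$ to $c$. By the pigeonhole principle, we obtain $e$, $c$, a number $R\in[r_0/2,2]$, and $r_0$-separated points $p_1,\dots,p_n\in K(e,\mu)$ with $R-\mu\le\|p_i-c\|\le R$. Put
$$G_ix=\frac R{2L}M_{(p_i-c)/R,\,r}\Big(\frac{x-c}R\Big),\qquad G_0x=\frac R{2L}\overline M_r\Big(\frac{x-c}R\Big).$$
These operators are monotone and $\frac12$-Lipschitz on $K$. The balls $U_i=U(p_i,Rr)$ are disjoint. By (8) and Lemma 2.2(iii),
$$G_i=G_0\text{ outside }U_i,\qquad\|G_0x\|\ge3\varepsilon\text{ on }K,\qquad\|G_ip_i\|\le\mu.$$

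*Step 5: making a zero exact.* There is a unit vector $v$ for which the numbers $\sigma_i=\langle v,p_i\rangle$ are $\tau$-separated. Indeed, let $\xi$ be a standard Gaussian vector in the span of the $p_i$. With probability greater than $1/2$, $|\langle\xi,p_i-p_j\rangle|\ge r_0/n^2$ for all $i\ne j$. With probability at least $1/2$, $\|\xi\|\le\sqrt{2n}\le n$. Normalize a vector with both properties.

Let $\pi:\mathbb R\to H$ interpolate the values $\pi(\sigma_i)=p_i+G_ip_i/\mu$ piecewise affinely, and be constant beyond the extreme nodes. It is bounded by $2$ and is $(4/\tau)$-Lipschitz. Let $\gamma:[-2,2]\to[-\beta,\beta]$ be continuous and piecewise affine with slopes in $[\kappa,2\beta/\tau]$, and put
$$Q_\gamma x=\gamma(\langle v,x\rangle)v+\mu\big(x-\pi(\langle v,x\rangle)\big).$$
With $s=|\langle v,x-y\rangle|$, the choice of $\mu$ gives
$$\langle Q_\gamma x-Q_\gamma y,x-y\rangle\ge\kappa s^2+\mu\|x-y\|^2-(4\mu/\tau)s\|x-y\|\ge0.$$
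By (10), $Q_\gamma$ is $\frac12$-Lipschitz and bounded by $\varepsilon$ on $K$. Hence $G_i+Q_\gamma\in\mathcal A(K)$. This operator vanishes at $p_i$ if $\gamma(\sigma_i)=0$.

*Step 6: the answers.* We keep an interval $[a,a']$ and a set of live indices whose $\sigma_i$ lie in it, at distance at least $\tau/2$ from its ends. The function $\gamma$ is already defined on $[-2,a]\cup[a',2]$. Initially all indices are live, $[a,a']=[-2,2]$ and $\gamma(\pm2)=\pm\beta$.

Given a query $x$, discard the index with $x\in U_i$, if there is one. Choose $t$ midway between two consecutive live values $\sigma_i$, splitting them as evenly as possible. If $\langle v,x\rangle\le t$, extend $\gamma$ affinely to $[a,t]$ with $\gamma(t)=\gamma(a)/2$, replace $a$ by $t$, and discard the indices on the left. Otherwise proceed symmetrically on the right. Answer $G_0x+Q_\gamma x$.

Of $m$ live indices, at least $\lfloor(m-1)/2\rfloor$ survive a query. So at least three survive all $N$ queries. Choose a live $i$ such that $U_i$ does not contain the output. Put $\gamma(\sigma_i)=0$ and interpolate affinely on both sides. All slopes lie in $[\kappa,2\beta/\tau]$.

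The operator $G_i+Q_\gamma$ has a zero and agrees with all the answers. Its norm at the output is at least $2\varepsilon$. Thus $N_K(\varepsilon)=\infty$. □

A face that is not boundedly compact rules out convergence even when no rate is required.

**Theorem 2.4.** *Let $K$ be a closed convex set, possibly unbounded, with a face that is not boundedly compact. For every method there is an $A\in\mathcal A(K)$ with exactly one zero $p$ such that the outputs do not converge weakly to $p$.*

*Proof.* Let $Z=K(e,0)$ be the face. After translation and dilation, $0\in Z$ and $Z\not\subset B$. Then $K\subset\{h\ge0\}$. Put
$$\Sigma=\{x/\|x\|:x\in Z,\ \|x\|>1\}\subset Z.$$
No nonempty relatively open part of $\Sigma$ is totally bounded. To see this, take a bounded sequence $w_n\in Z$ without convergent subsequences. For $x\in Z\setminus B$ and small $t>0$, the normalizations of $x+t(w_n-x)$ lie in $\Sigma$, are close to $x/\|x\|$, and have no convergent subsequence.

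We can therefore build two trees of open balls centred in $\Sigma$. Their roots $U^-$ and $U^+$ have a common radius $r_0\le1$. They are chosen so that some continuous affine function $f$ satisfies $f\le-1$ on $U^-$ and $f\ge1$ on $U^+$. Each node $U(p,r)$ has infinitely many disjoint children, centred in $U(p,r/4)$ and of a common radius $r'\le r/4$.

Start with $\varphi\equiv br_0^2$. To *activate* a node $U(p,r)$ means to subtract
$$b(r^2-r'^2)\psi((x-p)/r)$$
from $\varphi$. Each node is activated at most once, and only after its parent. Activation lowers $\varphi$ from $br^2$ to $br'^2$ on $U(p,r/2)$. It changes neither $\varphi$ nor $\nabla\varphi$ outside the node.

The gradients of the subtracted terms are $1$-Lipschitz, are bounded by $1/2$, and vanish outside pairwise disjoint open annuli. Their sum is again $1$-Lipschitz, because a segment joining two of these annuli contains a point lying in neither. So $\varphi$ stays in $\Phi$. The same holds for the limit of infinitely many activations, since the values decrease and the gradient is eventually constant at each point. The limit vanishes exactly at the points that lie in infinitely many activated balls.

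We may assume that the method makes one query before each output $x^t$. Activate both roots, and call them the current left and right nodes. Answer each query with $M_\varphi/L$ for the current $\varphi$. Then proceed as follows.

- If $f(x^t)>0$, activate a child of the left node and make it the left node. Reset the right node to $U^+$.
- If $f(x^t)\le0$, activate a child of the right node and make it the right node.

Always choose a child that has not been activated and contains no query made so far. Then all answers agree with $A=M_\varphi/L$ for the limit function $\varphi$.

If the first case occurs infinitely often, there is one infinite activated chain, and it lies in $U^-$. Otherwise there is again exactly one, and it lies in $U^+$. The chain shrinks to a point $p\in Z$ of norm one. By Lemma 2.2, $A\in\mathcal A(K)$ and $p$ is its only zero. In both cases $|f(x^t)-f(p)|\ge1$ infinitely often. □

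**Remark 1.** Theorem 2.4 applies to infinite-dimensional half-spaces and half-balls, to the positive cone of $\ell_2$, and to $\{u\in L^2(0,1):0\le u\le1\}$. On all these sets, method (2) converges for inverse strongly monotone families.

In finite dimensions (S) holds for every bounded $K$, and the question is the cost. The upper bound below solves (4) for many guess points. They are placed on a sphere, as in the polytope approximations of Dudley [7] and of Bronshtein and Ivanov [3].

**Theorem 2.5.** *Let $K\subset\mathbb R^d$, $d\ge2$, be compact and convex with nonempty interior.*

*(i) If a face contains a $k$-dimensional ball of radius $R$, where $k\ge2$, then*
$$N_K(\varepsilon)\ge(c_0R/\varepsilon)^{(k-1)/2}-1,$$
*with an absolute constant $c_0>0$.*

*(ii) Suppose that $k=d-1$, or that $K$ is semialgebraic and all its faces have dimension at most $k$, where $1\le k\le d-1$. Then*
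$$N_K(\varepsilon)=O\big(\varepsilon^{-(k-1)/2}\log(1/\varepsilon)\big)\quad(\varepsilon\downarrow0),$$
*with a constant depending on $K$.*

*Proof.* (i) Normalize the ball to have centre $0$ and radius $R=1$, so that $K\subset\{h\ge0\}$. Put $c_0=b/(64L)$ and $r^2=16L\varepsilon/b$. We may assume $2r<1$, since otherwise the bound is trivial.

Take a maximal $2r$-separated subset $p_1,\dots,p_n$ of the boundary sphere of the ball. Its projection onto a $(k-1)$-dimensional subspace is a $2r$-net of the unit ball there. Comparing volumes gives $n\ge(2r)^{-(k-1)}=(c_0/\varepsilon)^{(k-1)/2}$.

Answer all queries with $\overline M_r/L$. If $N+1<n$, some ball $U(p_i,r)$ contains neither a query nor the output. By (8), $M_{p_i,r}/L$ agrees with the answers and has norm at least $2\varepsilon$ at the output. It belongs to $\mathcal A(K)$ and vanishes at $p_i$.

(ii) Normalize so that $\varrho B\subset K\subset B$, and let $Ap=0$. Then $\|Ax\|\le2$ on $K$.

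*Step 1: thin slices.* Let $\omega(\delta)$ be the infimum of the numbers $s$ such that each slice of depth $\delta$ lies within distance $s$ of some $k$-dimensional affine subspace. If $k=d-1$, then $\omega(\delta)\le\delta$.

In the other case $\omega$ is semialgebraic by the Tarski–Seidenberg theorem. It tends to zero by compactness. Indeed, if $e_n\to e$ and $\delta_n\to0$, then $K(e_n,\delta_n)\subset K(e,\delta_n+2\|e_n-e\|)$, and the latter sets converge to the face $K(e,0)$.

By Lemma 1.4 there is therefore an $m\ge2$ with the following property. For small $\varepsilon$ and $\eta=\varepsilon^m$, each slice of depth $2\eta/\varepsilon$ lies within $\varepsilon$ of a $k$-dimensional affine subspace.

*Step 2: regularized solutions.* Put $\alpha=\eta/16$ and let $\|z\|\le3$. By (4), $u=u_\alpha(z)$ is an $(\eta/2)$-solution. Hence every $\hat u\in K$ with $\|\hat u-u\|\le\eta/8$ is an $\eta$-solution.

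Such a point is found with $O(\log(1/\varepsilon))$ evaluations by the centre-of-gravity method (compare [15]). Put $F=A+\alpha(I-z)$, so that $\|Fx\|\le3$ on $K$. Starting from $K_1=K$, let $x_t$ be the centroid of $K_t$ and set
$$K_{t+1}=\{w\in K_t:\langle Fx_t,w-x_t\rangle\le0\}.$$
If $Fx_t=0$, then $x_t=u$. Otherwise fix $\theta\in(0,1)$ and stop at the first $T$ with $(2/3)^T<\theta^d$. Choose $\hat u\in K$ at which all the functions
$$q_t(w)=\langle Fx_t,w-x_t\rangle+\alpha\|w-x_t\|^2,\qquad t\le T,$$
are nonpositive. This is possible because $u$ is such a point.

Let $\bar w=(u+\hat u)/2$. By Lemma 1.3, the set $\bar w+\theta(K-\bar w)$ is not contained in $K_{T+1}$. So for some $t$,
$$-6\theta<\langle Fx_t,\bar w-x_t\rangle\le q_t(\bar w)\le-\alpha\|u-\hat u\|^2/4.$$
It suffices to take $\theta=\alpha(\eta/8)^2/24$.

*Step 3: varying the guess point.* Compute $\hat u$ for $z=0$, and stop if $\|A\hat u\|\le\varepsilon$. Otherwise Lemma 2.1(ii) and Step 1 provide a known $k$-dimensional affine subspace $E$ such that every $\eta$-solution is within $\varepsilon$ of $E$.

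Take a $\sqrt\varepsilon$-net $\{z_j\}$ of the sphere in $E$ with centre $P_E0$ and radius $2$. It can be chosen with $O(\varepsilon^{-(k-1)/2})$ points, and $\|z_j\|\le3$. Compute the approximations $\hat u_j$ of $u_j=u_\alpha(z_j)$.

Let $v$ be a unit vector parallel to $E$. The point $P_Ep+tv$ lies on the sphere for some $t\ge1$. Hence $\|z_j-p-tv\|\le2\sqrt\varepsilon$ for some $j$. By (5), $\langle z_j-p,u_j-p\rangle\ge\|u_j-p\|^2$, and therefore
$$t\langle v,u_j-p\rangle\ge\|u_j-p\|^2-2\sqrt\varepsilon\,\|u_j-p\|\ge-\varepsilon.$$
As $v$ is arbitrary, $P_Ep$ is within $\varepsilon$ of the convex hull of the points $P_Eu_j$. So some convex combination $\bar u$ of the $u_j$ satisfies $\|A\bar u\|\le\|\bar u-p\|\le3\varepsilon$.

Lemma 2.1(iii) now gives $\min_j\|Au_j\|\le5\varepsilon/\varrho$. The best of the points $\hat u_j$ thus has residual at most $6\varepsilon/\varrho$. Replace $\varepsilon$ by $\varrho\varepsilon/6$. □

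**Remark 2.** For every $d$-dimensional polytope with $d\ge3$, the exponent is $(d-2)/2$. On the unit half-ball in $\mathbb R^d$, the fixed accuracy $c_0/4$ requires at least $2^{d-2}-1$ evaluations.

Finally, call $K$ *uniformly convex of power type $q$* if, for some $c>0$ and all $x,y\in K$, it contains the ball of radius $c\|x-y\|^q$ about $(x+y)/2$. Its slices of depth $\delta$ then have diameter at most $(\delta/c)^{1/q}$. By Clarkson's inequality, an example for $q>2$ is
$$K_q=\{(s,y)\in\mathbb R\times\ell_2:|s|^q+\|y\|^q\le1\}.$$

**Theorem 2.6.** *Let $q>2$. If $K$ is bounded and uniformly convex of power type $q$, then $N_K(\varepsilon)=O(\varepsilon^{1-q})$ as $\varepsilon\downarrow0$. Moreover, $N_{K_q}(\varepsilon)\ge c_q\varepsilon^{1-q}$ for some $c_q>0$ and all small $\varepsilon$.*

*Proof.* For the upper bound, let $K\subset B$ and $Ap=0$. Choose $0<\kappa\le2^{-q}$ so that slices of depth $\kappa r^q$ have diameter at most $r/4$ for all $r>0$.

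Suppose that we know $z\in K$ with $\|z-p\|\le r$, where $\varepsilon<r\le2$. Put $\alpha=\kappa\varepsilon r^{q-2}/2$ and $u=u_\alpha(z)$. Then $\alpha r\le\varepsilon/4$. By (5), both $\|u-z\|$ and $\|u-p\|$ are at most $r$. Starting at $z$, Lemma 1.2 yields $\hat u\in K$ with $\|\hat u-u\|\le\varepsilon/4$ after $O(\alpha^{-1}\log(4r/\varepsilon))$ evaluations.

If $\|A\hat u\|\le\varepsilon$, stop. Otherwise the vector $a=Au+\alpha(u-z)$ has norm at least $\varepsilon/2$. By (4), $u$ minimizes $\langle a,\cdot\rangle$ on $K$, and monotonicity gives $\langle a,p-u\rangle\le\alpha r^2$. So $u$ and $p$ lie in a slice of depth $2\alpha r^2/\varepsilon=\kappa r^q$. Hence $\|\hat u-p\|\le r/2$, and we repeat with $\hat u$ and $r/2$.

Start with $r=2$. Once $r\le\varepsilon$, we have $\|Az\|\le\varepsilon$. The total cost is at most a constant times
$$\varepsilon^{1-q}\sum_{j\ge0}(j+3)2^{-j(q-2)}=O(\varepsilon^{1-q}).$$

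For the lower bound, take a small $R>0$ and put $e=(1,0)$ and $\delta=R^{q-1}$. The set
$$K'=R^{-1}\big(K_q+(1-R^q)^{1/q}e\big)$$
lies in $\{h\ge-\delta\}$ and contains the unit ball of $e^\perp$.

Put $\beta=b/512$ and $\lambda=1-2\delta/\beta\in(0,1)$. For an orthonormal sequence $v_1,v_2,\dots$ in $e^\perp$, define
$$Wx=\sum_j\langle x,v_j\rangle v_{j+1},\qquad p=\sqrt{1-\lambda^2}\sum_j\lambda^{j-1}v_j,$$
$$Gx=\beta(I-\lambda W)(x-p)=\beta\big(x-\lambda Wx-\sqrt{1-\lambda^2}\,v_1\big).$$
Then $\|p\|=1$, the operator $G$ is $2\beta$-Lipschitz, and $G-2\delta I$ is monotone. By Lemma 2.2,
$$A=(M_{p,1/2}+G)/(L+1)$$
belongs to $\mathcal A(K')$ and vanishes at $p$.

Let a method make $N\le\beta/(4\delta)$ queries $x_1,\dots,x_N$ and output $x_{N+1}$. After $x_t$ is announced, choose $v_t$ orthogonal to $e$, to $x_1,\dots,x_t$, and to the earlier $v_j$. Choose the remaining $v_j$ orthogonal to all these vectors. Then $Gx_t$ is determined by $v_1,\dots,v_t$, and
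$$\|x_t-p\|\ge\lambda^{t-1}\ge\lambda^N\ge1/2.$$
By (8), the correct answer is $(\overline M_{1/2}x_t+Gx_t)/(L+1)$, which is available at time $t$.

It remains to bound this value at $x=x_{N+1}$. If $\|x\|\le3$, then (8) at the point $x+\delta e$ gives
$$\|\overline M_{1/2}x+Gx\|\ge b/32-L\delta-8\beta\ge b/100$$
for small $R$. If $\|x\|>3$, the norm is at least $56(\|x\|-1)-2\beta(\|x\|+1)\ge1$. Scaling back, we obtain
$$N_{K_q}\Big(\frac{bR}{200(L+1)}\Big)>\frac\beta4R^{1-q}.\qquad\square$$

**Remark 3.** The method of Theorem 2.3 is not meant for computation, and it need not select the solution nearest to a guess point. We have not closed the logarithmic gap in Theorem 2.5. Nor do Theorems 2.3 and 2.4 characterize the sets on which convergence without a uniform residual bound is possible.

## 3. Applications and examples

### 3.1. Infinite families of pseudo-contractive non-self operators

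A map $T:K\to H$ is pseudo-contractive if $I-T$ is monotone. If it is also $\ell$-Lipschitz, then $(I-T)/(1+\ell)\in\mathcal A(K)$. Conversely, $I-A$ is a $2$-Lipschitz pseudo-contraction for every $A\in\mathcal A(K)$. Theorems 2.3 and 2.4 thus give the following result, in which no inwardness condition is imposed.

**Theorem 3.1.** *(i) Let $H$ be separable, and let $K$ be bounded and satisfy (S). There is a method that converges strongly to a common fixed point for every countable family of pseudo-contractions $T_i:K\to H$ with known Lipschitz constants and a common fixed point.*

*(ii) If $K$ has a face that is not boundedly compact, no method converges weakly to the fixed point for all $2$-Lipschitz pseudo-contractions $T:K\to H$ with a unique fixed point.*

Strict pseudo-contractivity therefore cannot be weakened to Lipschitz pseudo-contractivity in [4, Theorem 3.1], whichever deterministic method is used.

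The demiclosedness principle fails as well. Let $H$ be infinite-dimensional, $K=\{h\ge0\}$ and $\varphi\equiv0$. An orthonormal sequence in $e^\perp$ consists of zeros of $M_\varphi$, whereas $M_\varphi0=e/2$. Step 2 in the proof of Theorem 2.3 shows that the principle does hold on bounded sets satisfying (S).

### 3.2. Two explicit examples

**Example 1.** Identity (3) holds for all $A\in\mathcal A(K)$ if and only if every face of $K$ is a single point.

Indeed, suppose that $Ap=0$, $u\in VI(K,A)$ and $Au\ne0$. Lemma 2.1(ii) with $\eta=0$ places the distinct points $u$ and $p$ in one face.

Conversely, let a face contain two points, normalized to be $0$ and a unit vector $p$. Take $A=M_\varphi/L$ with $\varphi\equiv0$. Then $Ap=0$. The origin belongs to $VI(K,A)$, but $A0=e/(2L)\ne0$. With $A_0=0$, $A_i=A$ and $x^1=x^+=0$, method (2) stays at the origin for every choice of positive parameters.

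**Example 2.** The difficulty persists when the operator is given by a formula. For $a\in\mathbb Z^n$, define on $K=[0,1]\times[-1,1]^n$
$$A(s,y)=\Big(\tfrac12(n-\|y\|^2),\ sy+\langle a,y\rangle a\Big).$$
This quadratic operator is monotone by identity (7), applied to $g(s,y)=\frac12(\|y\|^2-n)$.

Its first component vanishes exactly when $y\in\{-1,1\}^n$. For such $y$, the inner product of the second component with $y$ is $sn+\langle a,y\rangle^2$. So $A$ has a zero if and only if $\langle a,y\rangle=0$ for some sign vector $y$. This is the partition problem. Deciding whether a quadratic monotone operator on a box has a zero is therefore NP-hard.
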